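# Dimension-free analysis of double descent for linear regression with random projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimum norm least-squares fit on $m$ random projections of $n$ observations. Bach gave asymptotic formulas for its bias and variance, for proportional dimensions and a limiting spectrum bounded away from zero and infinity. We prove that these formulas hold at finite size, for every target and every covariance matrix of rank larger than $\min\{m,n\}$. The relative error is of order $\nu^{-1/2}$, where $\nu$ is the smaller of $|m-n|$ and the gap between the two classical degrees of freedom. Eight moments suffice, and there are no logarithmic factors. On the left of the interpolation peak, the rate is optimal for each covariance matrix. With independent entries, the mean relative error is of order $1/\nu$ after a truncation that cannot be removed. The analysis also covers every ridge penalty.

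## 1 Introduction

When features are added to a least-squares model, its test error may fall, blow up as the model starts to interpolate, and then fall again [4, 9]. Linear regression on random projections displays this double descent on a single prediction problem. Bach [1, Proposition 4] computed the limiting curve in terms of the degrees of freedom

$$\mathrm{df}_1(\kappa)=\operatorname{tr}[\Sigma(\Sigma+\kappa I)^{-1}],\qquad \mathrm{df}_2(\kappa)=\operatorname{tr}[\Sigma^2(\Sigma+\kappa I)^{-2}]$$

of the covariance matrix $\Sigma$. He assumes sub-Gaussian i.i.d. entries, proportional dimensions, and a limiting spectrum with compact support in $(0,\infty)$. From simulations, he conjectures errors of order $n^{-1/2}$ for one realization and $n^{-1}$ on average.

The closest non-asymptotic result is due to Defilippis, Loureiro and Misiakiewicz [7, Theorem 3.3]; see also [13]. It is dimension-free and multiplicative, but it requires a positive ridge penalty, exponential tails for quadratic forms, and two conditions on the spectrum and the target. Its error is $n^{-1/2}+m^{-1/2}$, times logarithms and factors that diverge as the penalty vanishes. The authors suggest that the dependence on the penalty could be removed at the price of worse exponents.

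Without projections, dimension-free equivalents were obtained by Cheng and Montanari [6] and by Misiakiewicz and Saeed [11], including ridgeless cases under spectral conditions. Dereziński et al. [8] treat expected projection matrices when the sketch size is below the stable rank. Ma and Misiakiewicz [10] prove local laws from concentration of quadratic forms, in the proportional regime.

Here we remove the penalty and all conditions on eigenvalue decay and on the target. We show that the accuracy of Bach's formulas is governed by the single number

$$\nu=\min\{|m-n|,\ \mathrm{df}_1(\kappa)-\mathrm{df}_2(\kappa)\},\qquad\text{where }\mathrm{df}_1(\kappa)=\min\{m,n\}.$$

The formulas themselves come from [1, 7]. Our contribution is their range of validity, their rate, and a matching lower bound.

- Section 2 gives the set-up. Section 3 states equivalents for one random matrix, uniformly in the covariance and the penalty.
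- Section 4 applies them to ridge regression and to its minimum norm limit.
- Section 5 treats random projections. Our main result, Proposition 4, gives relative errors $O(\nu^{-1/2})$ for one realization and, with independent entries, $O(\nu^{-1})$ in truncated mean.
- Section 6 shows that, for $n/2<m<n$, no deterministic formula can beat $\nu^{-1/2}$, whatever the spectrum.

## 2 Finite-size analysis of linear regression

We observe $y=X\theta_*+\varepsilon\in\mathbb R^n$, where $X=Z\Sigma^{1/2}\in\mathbb R^{n\times d}$ and $\Sigma\ne0$ is positive semidefinite. The projection matrix is $S\in\mathbb R^{d\times m}$. The noise is independent of $(Z,S)$, with mean zero and covariance $\sigma^2I$. We write $\beta=\Sigma^{1/2}\theta_*$.

Our estimators are linear in $y$. The excess risk $\|\Sigma^{1/2}(\hat\theta-\theta_*)\|^2$, averaged over $\varepsilon$, is thus the sum of its value $\mathcal R^{\rm bias}$ for $\sigma=0$ and its value $\mathcal R^{\rm var}$ for $\theta_*=0$. Both depend on $(Z,S)$.

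We denote by $\|A\|$, $\|A\|_F$ and $\|A\|_*$ the operator, Frobenius and nuclear norms, and by $\|\xi\|_p$ the $L^p$ norm of a random variable. The first two assumptions below are always in force.

- **(A1)** The rows of $Z$ and the columns of $S$ are mutually independent, and each such vector $z$ satisfies $\mathbb E[zz^\top]=I$.
- **(A2)** For some $p\ge2$ and $K\ge 1$, each of them satisfies $\|z^\top Az-\operatorname{tr}A\|_{2p}\le K\|A\|_F$ for all matrices $A$.
- **(A3)** (Optional.) Each of them has independent centered coordinates.

We set $\alpha=1$ when (A3) holds and $\alpha=1/2$ otherwise. **All constants in $O(\cdot)$ depend only on $K$ and $p$.**

Assumption (A2) holds for independent centered coordinates with bounded moments of order $4p$ [2, Lemma B.26], so eight moments suffice for $p=2$. It holds for every $p$ under the assumptions of [1] or [7].

Assumption (A3) enters only through the following bound, for any $A$ and any $B\succeq0$:

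$$\operatorname{cov}(z^\top Az,z^\top Bz)=O\big(\|A\|_*\|B\|^{\alpha}(\operatorname{tr}B)^{1-\alpha}\big).\tag{1}$$

For $\alpha=1/2$, this follows from Cauchy–Schwarz. Under (A3), with $A$ symmetrized, the covariance equals $2\operatorname{tr}(AB)+\sum_i(\mathbb Ez_i^4-3)A_{ii}B_{ii}$, which gives the case $\alpha=1$.

**Quantitative equivalents.** Let $\operatorname{clip}(x)=\max\{-1,\min\{x,1\}\}$. For $\nu>0$, a random variable $\xi$ is *$\nu$-small* if

$$\|\operatorname{clip}(\xi)\|_p=O(\nu^{-1/2})\qquad\text{and}\qquad\mathbb E\operatorname{clip}(\xi)=O(\nu^{-\alpha}).\tag{2}$$

We write $U\approx_\nu V$ when $U=V(1+\xi)$ for a $\nu$-small $\xi$. In particular,

$$\mathbb P(|U-V|>tV)=O\big((t^2\nu)^{-p/2}\big)\qquad\text{for }0<t\le1.$$

An event is *$\nu$-negligible* if its probability is $O(\nu^{-p/2})$. These properties are automatic for bounded $\nu$, so proofs may assume that $\nu$ is large. We use three rules.

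- **(R1)** If $\xi$ agrees outside a negligible event with some $\xi'$ such that $\|\xi'\|_p=O(\nu^{-1/2})$ and $\mathbb E\xi'=O(\nu^{-\alpha})$, then $\xi$ is small. Conversely, if $\xi$ is small and is $O(1)$ on an event $\mathcal E$ with negligible complement, then $\xi'=\xi1_{\mathcal E}$ satisfies these two bounds.
- **(R2)** A bounded number of relations $\approx_\nu$ can be multiplied and divided. They can also be added when their right-hand sides are deterministic and nonnegative.
- **(R3)** If $\xi$ is $\hat\nu(S)$-small conditionally on $S$, and $\nu=O(\hat\nu(S))$ outside a $\nu$-negligible event, then $\xi$ is $\nu$-small.

Rule (R1) follows from $|\operatorname{clip}(x)-x|\le x^2$ and Markov's inequality. Rule (R2) follows from (R1) and a second-order Taylor expansion on the event where all relative errors are at most $1/2$. Rule (R3) follows by integrating the conditional bounds.

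## 3 Random matrix theory tools

### 3.1 Self-induced regularization

Let $C\neq0$ be a deterministic positive semidefinite matrix, and let $\lambda>0$. Our penalties are not rescaled by $n$, so $\lambda$ corresponds to $n\lambda$ in [1]. The self-induced regularization $\kappa>0$ is the unique solution of

$$\operatorname{tr}[C(C+\kappa I)^{-1}]+\lambda/\kappa=n.\tag{3}$$

We define

$$F=C(C+\kappa I)^{-1},\qquad D=F(I-F),\qquad r=n-\operatorname{tr}F^2=\operatorname{tr}D+\lambda/\kappa.$$

The empirical counterpart of $F$ is $\hat F=\hat C(\hat C+\lambda I)^{-1}$, where $\hat C=C^{1/2}Z^\top ZC^{1/2}$. The number $r$ is the usual denominator in risk formulas. It also plays the role of a sample size for their fluctuations.

### 3.2 Equivalents for spectral functions

**Proposition 1.** *Let $A,B$ be deterministic matrices of the same size with $d$ rows, and let $c\ge0$.*

*(a)* $\displaystyle\|(I+\lambda^{-1}CZ^\top Z)^{-1}B\|_F^2\approx_r\frac nr\|(I-F)B\|_F^2$.

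*(b)* $\displaystyle\|CZ^\top(ZCZ^\top+\lambda I)^{-1}\|_F^2\approx_r\frac1r\operatorname{tr}F^2$.

*(c) With $w=\operatorname{tr}(B^\top DB)/r$, $T=\|A+FB\|_F^2+w\operatorname{tr}D$ and $\nu=\min\{r,T/w\}$, we have $\|A+\hat FB\|_F^2\approx_\nu T$. If $w=0$, equality holds.*

*(d) With $w=\lambda/(\kappa r)\le1$, $T=c+w\operatorname{tr}D$ and $\nu=\min\{r,T/w\}$, we have $c+\operatorname{tr}[\hat F(I-\hat F)]\approx_\nu T$.*

*(e) Outside an $r$-negligible event, $\operatorname{tr}\hat F-\operatorname{tr}F$ agrees with a variable $\zeta$ such that $\|\zeta\|_p=O(1)$.*

The proof is in Appendix A. Following the martingale interpolation of Cheng and Montanari [6], it replaces the population covariance by one observation at a time. Three further ingredients make the bounds uniform.

- All relevant squared norms grow by a common factor, which an exact trace identity determines.
- A cancellation in the trace of the resolvent makes the errors summable, even when $r$ is much smaller than $n$.
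- The last steps, where almost no regularization is left, are controlled by the barrier method of [3, 12].

## 4 Ridge regression and its minimum norm limit

For $\hat\beta=CZ^\top(ZCZ^\top+\lambda I)^{-1}y$ and $y=Z\beta+\varepsilon$, the two parts of $\mathbb E_\varepsilon\|\hat\beta-\beta\|^2$ are

$$\mathcal R^{\rm bias}=\|(I+\lambda^{-1}CZ^\top Z)^{-1}\beta\|^2,\qquad \mathcal R^{\rm var}=\sigma^2\|CZ^\top(ZCZ^\top+\lambda I)^{-1}\|_F^2.\tag{4}$$

The minimizer $\hat\theta$ of $\|y-X\theta\|^2+\lambda\|\theta\|^2$ satisfies $\Sigma^{1/2}\hat\theta=\hat\beta$ with $C=\Sigma$. For $\lambda=0$, we take the minimizer of smallest norm.

**Proposition 2.** *Let $\lambda\ge0$, with $\operatorname{rank}\Sigma>n$ if $\lambda=0$. Let $\kappa$ solve (3) for $C=\Sigma$, and let $r=n-\mathrm{df}_2(\kappa)$. Then*

$$\mathcal R^{\rm var}\approx_r\frac{\sigma^2\mathrm{df}_2(\kappa)}r,\qquad\mathcal R^{\rm bias}\approx_r\frac nr\,\kappa^2\theta_*^\top\Sigma(\Sigma+\kappa I)^{-2}\theta_*.$$

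**Proof.** For $\lambda>0$, this is Proposition 1(a,b). As $\lambda\to0$, the estimator converges to the minimum norm one for every realization, and $\kappa$ converges to its positive value at $\lambda=0$. The bounds (2) are uniform in $\lambda$, so they pass to the limit by dominated convergence. ∎

## 5 Random projections

We now take $\hat\theta=S\hat\eta$, where $\hat\eta$ minimizes $\|y-XS\eta\|^2+\lambda\|\eta\|^2$, and has minimum norm if $\lambda=0$.

### 5.1 Arbitrary positive penalty

For $\lambda>0$, let $\kappa>0$ be the solution of

$$\kappa\,(m-\mathrm{df}_1(\kappa))\,(n-\mathrm{df}_1(\kappa))=\lambda,\qquad\mathrm{df}_1(\kappa)<\min\{m,n\}.\tag{5}$$

It exists and is unique, because the left-hand side increases from $0$ to $\infty$ on this range. With all degrees of freedom evaluated at $\kappa$, set $F=\Sigma(\Sigma+\kappa I)^{-1}$, $D=F(I-F)$, and

$$\Delta=\mathrm{df}_1-\mathrm{df}_2,\qquad r_1=m-\mathrm{df}_2,\qquad r_2=n-\mathrm{df}_2-\frac{\Delta^2}{r_1}=n-\mathrm{df}_1+\frac{\Delta(m-\mathrm{df}_1)}{r_1}.\tag{6}$$

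We assume $\beta\ne0$, since the bias vanishes otherwise.

**Proposition 3.** *For every $\lambda>0$,*

$$\mathcal R^{\rm var}\approx_{\nu_{\rm v}}\sigma^2\frac{n-r_2}{r_2},\qquad\mathcal R^{\rm bias}\approx_{\nu_{\rm b}}\frac n{r_2}\Big(\|(I-F)\beta\|^2+\frac\Delta{r_1}\beta^\top D\beta\Big),$$

*where*

$$\nu_{\rm v}=\min\Big\{r_1,\,r_2,\,\Delta+r_1\frac{\mathrm{df}_2}{\Delta}\Big\},\qquad\nu_{\rm b}=\min\Big\{r_1,\,r_2,\,\Delta+r_1\frac{\|(I-F)\beta\|^2}{\beta^\top D\beta}\Big\}.$$

**Proof.** As in [1, 7], we treat the two random matrices in turn. Formula (4) holds with $C=\Sigma^{1/2}SS^\top\Sigma^{1/2}$. For $x>0$, put $\hat F_x=C(C+xI)^{-1}$ and

$$\phi(x)=\operatorname{tr}\hat F_x+\frac\lambda x,\quad\hat r(x)=\operatorname{tr}[\hat F_x(I-\hat F_x)]+\frac\lambda x,\quad f_{\rm b}(x)=\|(I-\hat F_x)\beta\|^2,\quad f_{\rm v}(x)=\|\hat F_x\|_F^2.$$

*Expansion in $Z$.* Let $\hat\mu$ solve $\phi(\hat\mu)=n$. Conditionally on $S$, Proposition 1(a,b) gives

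$$\mathcal R^{\rm bias}\approx_{\hat r(\hat\mu)}\frac{nf_{\rm b}(\hat\mu)}{\hat r(\hat\mu)},\qquad\mathcal R^{\rm var}\approx_{\hat r(\hat\mu)}\frac{\sigma^2f_{\rm v}(\hat\mu)}{\hat r(\hat\mu)}.\tag{7}$$

If $C=0$, these are equalities.

*Expansion in $S$.* Let $\mu=\kappa(m-\mathrm{df}_1)$, so that $\lambda/\mu=n-\mathrm{df}_1$, and let $\nu_0=\min\{r_1,r_2\}$. Apply Proposition 1 with $(\Sigma,\mu,m,S^\top)$ in place of $(C,\lambda,n,Z)$. Its parameters are then $\kappa$ and $r_1$. Part (d) with $c=\lambda/\mu$, and part (c) with $(A,B)=(\beta,-\beta)$ and $(0,I)$, give

$$\hat r(\mu)\approx_{\nu_0}r_2,\qquad f_{\rm b}(\mu)\approx_{\nu_{\rm b}}\|(I-F)\beta\|^2+\frac\Delta{r_1}\beta^\top D\beta,\qquad f_{\rm v}(\mu)\approx_{\nu_{\rm v}}n-r_2.\tag{8}$$

Part (e) gives $\phi(\mu)-n=\zeta$ outside an $r_1$-negligible event, with $\|\zeta\|_p=O(1)$.

*Replacing $\hat\mu$ by $\mu$.* We have $x\phi'(x)=-\hat r(x)$. Diagonalizing $C$ shows that $\log\hat r$ is 1-Lipschitz in $\log x$, and that $\log f_{\rm b}$ and $\log f_{\rm v}$ are 2-Lipschitz in $\log x$.

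Outside a $\nu_0$-negligible event, $\hat r(\mu)\ge r_2/2$ and $|\phi(\mu)-n|=|\zeta|\le r_2/6$. Then $\hat r(x)\ge r_2/6$ whenever $|\log(x/\mu)|\le1$, and hence $|\log(\hat\mu/\mu)|\le6|\zeta|/r_2\le1$.

Replacing $\hat\mu$ by $\mu$ therefore changes $\hat r$, $f_{\rm b}$ and $f_{\rm v}$ by factors $1+O(|\zeta|/r_2)$. These factors are $\approx_{\nu_0}1$ by (R1). Combining (7) and (8) through (R2) and (R3) finishes the proof. ∎

These are the equivalents of [7], in a different normalization. That paper assumes $\mathrm{df}_1\le C_*\mathrm{df}_2$ and $\beta^\top(I-F)\beta\le C_*\|(I-F)\beta\|^2$. Under these conditions, both $\nu_{\rm v}$ and $\nu_{\rm b}$ are at least $\min\{r_1,r_2\}/C_*$, however small $\lambda$ is.

### 5.2 Minimum norm least-squares

**Proposition 4 (main result).** *Let $\lambda=0$, $m\ne n$ and $\operatorname{rank}\Sigma>\min\{m,n\}$. Define $\kappa$ by $\mathrm{df}_1(\kappa)=\min\{m,n\}$, and let*

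$$\nu=\min\{|m-n|,\ \mathrm{df}_1(\kappa)-\mathrm{df}_2(\kappa)\}.$$

*If $m<n$, then*

$$\mathcal R^{\rm var}\approx_\nu\frac{\sigma^2m}{n-m},\qquad\mathcal R^{\rm bias}\approx_\nu\frac n{n-m}\,\kappa\,\theta_*^\top\Sigma(\Sigma+\kappa I)^{-1}\theta_*.$$

*If $m>n$, then*

$$\mathcal R^{\rm var}\approx_\nu\frac{\sigma^2\mathrm{df}_2(\kappa)}{n-\mathrm{df}_2(\kappa)}+\frac{\sigma^2n}{m-n},$$

$$\mathcal R^{\rm bias}\approx_\nu\frac{n\,\kappa^2\theta_*^\top\Sigma(\Sigma+\kappa I)^{-2}\theta_*}{n-\mathrm{df}_2(\kappa)}+\frac{n\,\kappa\,\theta_*^\top\Sigma(\Sigma+\kappa I)^{-1}\theta_*}{m-n}.$$

**Proof.** Let $\lambda\to0$ in Proposition 3. The solution of (5) tends to the present $\kappa>0$. Since $r_1\ge\Delta$, both $\nu_{\rm v}$ and $\nu_{\rm b}$ are at least $\min\{\Delta,r_2\}$. Note that $(I-F)^2+D=I-F$.

*Under-parameterized regime.* In the limit, $r_1=\Delta$ and $r_2=n-m$. The equivalents become $\sigma^2m/(n-m)$ and $\frac n{n-m}\beta^\top(I-F)\beta$.

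*Over-parameterized regime.* In the limit, $\Delta=n-\mathrm{df}_2$, $r_1=\Delta+m-n$, and $\frac1{r_2}=\frac1\Delta+\frac1{m-n}$. In particular, $r_2\ge\nu/2$. The equivalents become

$$\sigma^2\Big(\frac n\Delta-1+\frac n{m-n}\Big)\qquad\text{and}\qquad\frac n\Delta\|(I-F)\beta\|^2+\frac n{m-n}\beta^\top(I-F)\beta.$$

In both regimes, the bounds (2) pass to the limit as in Proposition 2. ∎

The result has the following consequences.

- **Conjectured rates.** In the setting of [1], with $\min\{m,n\}/d$ tending to a limit below one and $m/n$ to a limit other than one, $\nu$ is of order $n$. Taking $p>2$ recovers almost sure convergence by Borel–Cantelli. The two bounds in (2) give the conjectured rates: $n^{-1/2}$ in probability, and $n^{-1}$ for the mean of the bias or variance capped at twice its equivalent.

- **Close to the peak.** The gap $|m-n|$ may tend to infinity arbitrarily slowly.

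- **Fast spectral decay.** Let $N=\min\{m,n\}$, and let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $\Sigma$. Then
$$\mathrm{df}_1(\kappa)-\mathrm{df}_2(\kappa)\ge\frac14\min\Big\{\sum_{i>N}\frac{\sigma_i}{\sigma_N},\ \sum_{i\le N}\frac{\sigma_N}{\sigma_i}\Big\}.$$
To see this, use $\sum_{i\le N}\frac\kappa{\sigma_i+\kappa}=\sum_{i>N}\frac{\sigma_i}{\sigma_i+\kappa}$ and distinguish $\kappa\le\sigma_N$ from $\kappa>\sigma_N$. For $d\ge2N$, the lower bound has order $N$ for every power law. It has order $N^{1-a}$ for $\sigma_i=\exp(-i^a)$ with $0<a<1$.

- **Infinite dimension.** The bounds extend to trace-class $\Sigma$ and square-summable $\beta$ by truncation in the eigenbasis. Indeed, for $\lambda>0$ the risk is continuous in $Z\Sigma^{1/2}S$, $S^\top\Sigma S$, $S^\top\Sigma^{1/2}\beta$, $Z\beta$ and $\|\beta\|$, which all converge in probability. One then lets $\lambda\to0$.

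## 6 Optimality

**A lower bound for every spectrum.** Both terms in $\nu$ are needed, even for Gaussian matrices.

**Proposition 5.** *There are universal constants $c,m_0>0$ with the following property. Let $Z$ and $S$ be standard Gaussian, $\lambda=0$, $m_0\le m<n<2m$, and $\operatorname{rank}\Sigma>m$. Let $\theta_*$ be a leading eigenvector of $\Sigma$. Then, for every deterministic $b>0$,*

$$\mathbb P\Big(\Big|\frac{\mathcal R^{\rm bias}}b-1\Big|\ge\frac c{\sqrt{1+\nu}}\Big)\ge c.$$

**Proof.** Let $Y>0$ be log-concave, or a quadratic polynomial in Gaussian variables, with standard deviation at least $\eta\,\mathbb EY$ for some $\eta\le1$. For $x>0$, we have $\|Y-x\|_2\ge\eta x/\sqrt2$. In both classes, $L^4$ and $L^2$ norms are comparable up to a universal constant. The Paley–Zygmund inequality thus gives a universal $c'>0$ such that

$$\mathbb P(|x/Y-1|\ge\eta/3)\ge\mathbb P(|Y/x-1|\ge\eta/2)\ge c'.\tag{9}$$

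*Factorization.* We may take $\Sigma$ diagonal and $\theta_*=e_1$. Let the columns of $U$ be an orthonormal basis of the range of $\Sigma^{1/2}S$, and let $P=I-UU^\top$. Then

$$\mathcal R^{\rm bias}=\|P\beta\|^2+\|(ZU)^+ZP\beta\|^2.$$

Given $S$, the Gaussian vector $ZP\beta$ is independent of $ZU$. By Hotelling's distribution (see [5]), the ratio of the second term to the first has the law of $\chi^2_m/\chi^2_{n-m+1}$, with independent numerator and denominator.

Write $S^\top\Sigma S=W+\sigma_1gg^\top$, where $g$ is the first row of $S$ and is independent of $W$. The Sherman–Morrison formula gives

$$\mathcal R^{\rm bias}=\frac{\sigma_1}{Y_1Y_2},\qquad Y_1=1+\sigma_1g^\top W^{-1}g,\qquad Y_2\sim\mathrm{Beta}\Big(\frac{n-m+1}2,\frac m2\Big),$$

with $Y_1$ and $Y_2$ independent. It suffices to apply (9) to one factor, conditionally on the other.

*Distance to the peak.* The variable $Y_2$ is log-concave, and the Beta variance formula allows $\eta^2=1/(3(n-m))$. Let $\Delta=m-\mathrm{df}_2(\kappa)$. This settles the cases $\nu=n-m$ and $\Delta>m/6$, since then $\nu\ge(n-m)/6$.

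*Gap between degrees of freedom.* Suppose $\nu=\Delta\le m/6$. Let $u=\max\{\Delta,u_0\}$ for a large universal $u_0\ge10$, and take $m_0=6u_0$. Define $\kappa'$ by $\mathrm{df}_1(\kappa')=m-u$, and set $\mu=u\kappa'$.

Since $\mathrm{df}_2(\kappa)-\mathrm{df}_2(\kappa')\le2u$, we have $r:=m-\mathrm{df}_2(\kappa')\in[u,3u]$. Hence $\mathrm{df}_2(\kappa')\ge\mathrm{df}_1(\kappa')/2$, which forces $\sigma_1\ge\kappa'$.

Apply Proposition 1(d,e) to $(\Sigma,\mu,m,S^\top)$, with $c=u$ in (d). Here $w\operatorname{tr}D=u(1-u/r)\le2u/3$. The matrix $A=\mu(S^\top\Sigma S+\mu I)^{-1}$ satisfies $\operatorname{tr}A=m-\operatorname{tr}\hat F$ and $\operatorname{tr}[A(I-A)]=\operatorname{tr}[\hat F(I-\hat F)]$. For $u_0$ large enough, with probability at least $1/2$,

$$|\operatorname{tr}A-u|\le0.1u,\qquad\operatorname{tr}[A(I-A)]\le0.7u,\qquad\text{and so}\quad\operatorname{tr}A^2\ge0.2u.$$

The matrix $A_1=\mu(W+\mu I)^{-1}$ satisfies $A_1\succeq A$ and $\operatorname{tr}A_1\le\operatorname{tr}A+1$. Moreover, $\operatorname{tr}[(W+xI)^{-2}]/(\operatorname{tr}[(W+xI)^{-1}])^2$ is nonincreasing in $x$, by differentiation and Cauchy–Schwarz. With probability at least $1/2$, we therefore have

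$$\frac{\operatorname{tr}W^{-2}}{(\operatorname{tr}W^{-1})^2}\ge\frac1{8u},\qquad\sigma_1\operatorname{tr}W^{-1}\ge0.9.$$

These two inequalities involve only $W$. Conditionally on such a $W$, (9) applies to $Y_1$ with $\eta=1/(5\sqrt u)$. ∎

For Gaussian matrices with $n/2<m<n$, the bias thus has a deterministic equivalent for all targets **if and only if** $\nu\to\infty$. For $\sigma_i=e^{-i}$, the gap $\mathrm{df}_1-\mathrm{df}_2\le\sum_i\min\{\sigma_i/\kappa,\kappa/\sigma_i\}$ stays bounded, so this fails.

**The truncation is necessary.** Let $S$ be Gaussian. Let the entries of $Z$ be i.i.d., bounded and symmetric, with a density, unit variance, and $\mathbb P(|Z_{11}|\le u)\ge c/\log(1/u)$ for small $u$. This is allowed in [1].

The matrix $Z\Sigma^{1/2}S(XS)^+$ is almost surely a nonzero projection, so

$$\mathcal R^{\rm var}=\sigma^2\|\Sigma^{1/2}S(XS)^+\|_F^2\ge\sigma^2\|Z\|^{-2}.$$

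But $\mathbb E\|Z\|^{-2}\ge(c/\log(1/u))^{nd}/(ndu^2)$, which diverges as $u\to0$. The untruncated mean is infinite, so the conjecture on averages needs a modification such as (2).

## 7 Conclusion

The double descent formulas hold for arbitrary spectra and targets once $|m-n|$ and $\mathrm{df}_1-\mathrm{df}_2$ are large. Our lower bound concerns the bias on the left of the peak, and we have not proved its analogue for $m>n$. The variance alone can concentrate faster for regular spectra, as it does for ridge regression without projections [6]. Its optimal rate and the law of the risk for bounded $\nu$ are left open.

## Appendix A. Random matrix theory results

We prove Proposition 1. Multiplying $C$, $\lambda$ and $\kappa$ by the same factor changes nothing, so we assume $n\kappa=1$. We also assume that $r$ exceeds a large constant depending on $K$ and $p$.

For $0\le k\le n$, write $j=n-k$ and $\ell=j+r$. We often drop the index $k$ and use a prime for the index $k+1$. We repeatedly use $r\le n$ and $\sum_{k<n}\ell^{-1-s}\le r^{-s}/s$ for $s>0$. Expectations and $L^p$ norms given the first $k$ rows $z_1,\dots,z_k$ are denoted $\mathbb E_k$ and $\|\cdot\|_{p|k}$.

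### A.1 Interpolation and exact identities

Let $Z_k$ have rows $\chi_iz_i^\top$ for $i\le k$, where $\chi_i\in\{0,1\}$ is defined recursively below. Set

$$\Omega=jI+\lambda^{-1}Z_k^\top Z_k,\qquad L=(I+C\Omega)^{-1},\qquad R=(I+C^{1/2}\Omega C^{1/2})^{-1},$$

$$M=LC^{1/2}=C^{1/2}R,\qquad H=LC=C^{1/2}RC^{1/2}.$$

For $k<n$, a bar denotes the same matrix with $\Omega-I\succeq0$ in place of $\Omega$. With $z=z_{k+1}$, define

$$q=\lambda+z^\top\bar Hz,\qquad\chi_{k+1}=1_{\{q\ge1/4\}},\qquad\omega=\chi_{k+1}/q\le4,\qquad\Xi=I-\omega zz^\top(I+\bar H).$$

The resolvent identity gives $\bar L=(I+\bar H)L$, $(I+\bar H)^{-1}=I-H$, and $\bar R=R+\bar M^\top M$. Also $\bar M\bar M^\top\preceq\bar H$, because $\bar R\preceq I$. The Sherman–Morrison formula then yields

$$L'=L+\bar H\Xi L,\qquad R'=R+\bar M^\top\Xi M,\tag{10}$$

$$\lambda^{-1}\chi_{k+1}H'z=\omega\bar Hz,\qquad\lambda^{-1}\chi_{k+1}M'^\top z=\omega\bar M^\top z.\tag{11}$$

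We follow the scalars

$$t=\lambda+\operatorname{tr}H,\quad\psi=\ell(t-1),\quad g=\|M\|_F^2,\quad h=\|H\|_F^2,\quad v=\|\lambda^{-1}HZ_k^\top\|_F^2.$$

From $R=R(I+C^{1/2}\Omega C^{1/2})R$, we get $H=MM^\top+H\Omega H$. Hence

$$H\succeq jH^2,\qquad t=g+jh+\lambda(1+v).\tag{12}$$

At $k=0$, we have $L_0=R_0=I-F$, $H_0=F/n$ and $M_0^\top M_0=D/n$. Thus

$$t_0=1,\qquad g_0=\frac{\operatorname{tr}D}n,\qquad g_0+\lambda=\frac rn,\qquad h_0=\frac{n-r}{n^2}.$$

Define a deterministic and a random growth factor by

$$\Gamma_k=\frac1{g_0+jh_0+\lambda}=\frac1{1-kh_0},\qquad G_k=\prod_{i<k}(1+\|\bar H_i\|_F^2).$$

We have $n/\Gamma_k=\ell-jr/n\in[\ell/2,\ell]$ and $\Gamma_n=n/r$. Finally, let

$$N^Q=\frac{\|LQ\|_F^2}{G\,\|L_0Q\|_F^2}\quad\text{for nonzero }Q\in\{C,C^{1/2},B,C^{1/2}B\},\qquad N^v=\frac{1+v}G.$$

All these processes start at one. By (12),

$$\frac{t\,\Gamma}G=\Gamma g_0\,N^{C^{1/2}}+\Gamma jh_0\,N^C+\Gamma\lambda\,N^v.\tag{13}$$

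The right-hand side is a convex combination with deterministic weights.

### A.2 One-step estimates

Let $c_0=1/(8+8K^2)$ and $J=\lfloor c_0^2r/1920\rfloor$. Let $\tau$ be the first $k\le n$ at which one of the following conditions fails, with $\tau=\infty$ if there is none:

1. $\chi_1=\dots=\chi_k=1$;
2. $|\psi|\le\sqrt r$;
3. all the processes $N$ lie in $[1/2,2]$;
4. $\|H\|\le48/(c_0^2\max\{j,J\})$.

In this subsection, we work on $\{k<\tau\}$, with $k<n$. There $t\in[3/4,5/4]$, so (13) gives $G/\Gamma\in[3/8,5/2]$. Consequently,

$$h\le\frac{10}\ell,\qquad g\le\frac{10\operatorname{tr}D}\ell,\qquad g+\lambda(1+v)\le\frac{10r}\ell,\qquad\|H\|\le\|\bar H\|=O(1/\ell).\tag{14}$$

Adding a bar thus changes $g$ and $h$ by factors $1+O(1/\ell)$. Moreover, $\bar t:=\mathbb E_kq=t+\operatorname{tr}(\bar HH)=t+O(1/\ell)$ lies in $[1/2,2]$. By (A2),

$$\|q-\bar t\|_{2p|k}=O(\ell^{-1/2}),\qquad\mathbb E_k(1-\chi_{k+1})=O(\ell^{-p}).\tag{15}$$

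For $i\in\{1,2\}$, we have

$$\omega^i=\bar t^{-i}+O(|q-\bar t|),\qquad\omega^i=\bar t^{-i}-i\bar t^{-i-1}(q-\bar t)+O((q-\bar t)^2).\tag{16}$$

These expansions also hold when $\omega=0$, since then $|q-\bar t|\ge1/4$.

Put $\delta=|t-1|+\ell^{-\alpha}$. In the rest of this subsection, $A,B,E,a,b$ denote generic matrices determined by the first $k$ rows. By (A2), $\|z^\top Az\|_{2p|k}=O(\|A\|_*)$. The second expansion in (16), together with (1), (15) and Hölder's inequality, gives

$$\mathbb E_k[\omega^iz^\top Az]=\operatorname{tr}A+O(\delta\|A\|_*).\tag{17}$$

For $A,B\succeq0$, we also have

$$\mathbb E_k[\omega^2\,z^\top Az\,z^\top Bz]=\operatorname{tr}A\,\Big(\operatorname{tr}B+O\big(\delta\operatorname{tr}B+\|B\|^\alpha(\operatorname{tr}B)^{1-\alpha}\big)\Big).\tag{18}$$

Indeed, the left-hand side equals

$$\operatorname{tr}B\;\mathbb E_k[\omega^2z^\top Az]+\bar t^{-2}\operatorname{cov}_k(z^\top Az,z^\top Bz)+\mathbb E_k\big[(\omega^2-\bar t^{-2})\,z^\top Az\,(z^\top Bz-\operatorname{tr}B)\big].$$

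The first two terms are covered by (17) and (1). The third is $O(\ell^{-1/2}\|B\|_F\operatorname{tr}A)$, and $\ell^{-1/2}\|B\|_F\le\ell^{-1}\operatorname{tr}B+\|B\|$.

**Lemma 1 (squared norms).** *For $\gamma\ge0$, let*

$$\Phi=\|b+E\Xi a\|_F^2-\|b\|_F^2+\gamma\omega^2\|Ez\|^2,\qquad s_1=(\|a\|_F^2+\gamma)\|E\|_F^2,\qquad s_2=\|E\|\|a\|_F\|b\|_F.$$

*Then $\|\Phi\|_{p|k}=O(s_1+s_2)$, and*

$$\mathbb E_k\Phi=s_1+O\big(\delta(s_1+s_2)+\|a\|_F^2\|E\|^{2\alpha}\|E\|_F^{2-2\alpha}\big).$$

**Proof.** With $\bar a=(I+\bar H)a$, we have

$$\Phi=2\big[\operatorname{tr}(ab^\top E)-\omega z^\top\bar ab^\top Ez\big]+\big[\|Ea\|_F^2-2\omega z^\top\bar aa^\top E^\top Ez\big]+\omega^2(z^\top\bar a\bar a^\top z+\gamma)\,z^\top E^\top Ez.$$

The first bracket has conditional $L^p$ norm $O(s_2)$. Its mean is $O(\delta s_2)$, by (17) and $\|\bar H\|=O(\delta)$. The second bracket has norm $O(\|a\|_F^2\|E\|^2)$. The last term has norm $O(s_1)$ by Hölder's inequality, and its mean is given by (17) and (18). ∎

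**Lemma 2 (traces).** *Let $A$ be symmetric and $\gamma\ge0$, with $\|A\|=O(1/\ell)$ and $\gamma+\|A\|_*=O(r/\ell)$. Then*

$$\Psi(A,\gamma)=\omega(\gamma+z^\top Az)-(\gamma+\operatorname{tr}A)+\operatorname{tr}(HA)$$

*satisfies $\|\Psi\|_{p|k}=O(\sqrt r/\ell)$ and $\mathbb E_k\Psi=O\big((1+|\psi|)\sqrt r\,\ell^{-3/2}\big)$.*

**Proof.** We have $\|A\|_F=O(\sqrt r/\ell)$ and $\operatorname{tr}(HA)=O(r/\ell^2)$. By (15), (16) and condition 2, $\|\omega-1\|_{p|k}=O(\ell^{-1/2})$ and $\mathbb E_k\omega-1=O((1+|\psi|)/\ell)$. Write

$$\Psi=\omega(z^\top Az-\operatorname{tr}A)+(\omega-1)(\gamma+\operatorname{tr}A)+\operatorname{tr}(HA).$$

The first term has mean $\mathbb E_k[(\omega-1)(z^\top Az-\operatorname{tr}A)]=O(\sqrt r\,\ell^{-3/2})$. Both claims follow, since $r\le\ell$. ∎

### A.3 Control of the stopping time

We show that $\{\tau\le n\}$ is $r$-negligible. For an adapted process with increments $d_i=U_{i+1}-U_i$, the Doob, Burkholder and Minkowski inequalities give

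$$\Big\|\max_{i\le k}|U_i-U_0|\Big\|_p\le\sum_{i<k}\|\mathbb E_id_i\|_p+O(1)\Big(\sum_{i<k}\|d_i-\mathbb E_id_i\|_p^2\Big)^{1/2}.\tag{19}$$

By (15), condition 1 fails at $\tau$ with probability $O(r^{1-p})=O(r^{-p/2})$. We treat the other three conditions in turn.

**First step: the trace.** Let $A=\bar H-(\ell-1)\bar H^2$. Then

$$A=(I+\bar H)^2\big[(H-jH^2)-rH^2\big].$$

By (12), $H-jH^2$ is positive semidefinite with trace $g+\lambda v$. So (14) shows that $(A,\lambda)$ satisfies the hypotheses of Lemma 2.

By (10), $t'-t=\operatorname{tr}(\bar HH)-\omega z^\top\bar H^2z$. Moreover,

$$(\ell-1)\operatorname{tr}(\bar HH)=\operatorname{tr}H-\operatorname{tr}A+\operatorname{tr}(HA),\qquad(\ell-1)\,\omega z^\top\bar H^2z=\chi_{k+1}-\omega(\lambda+z^\top Az).$$

Substituting into $\psi'-\psi=(\ell-1)(t'-t)-(t-1)$, the terms of order one cancel, and

$$\psi'-\psi=1-\chi_{k+1}+\Psi(A,\lambda).$$

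Let $Y_k=\|\max_{i\le k}|\psi_{i\wedge\tau}|\|_p$. Lemma 2, (15) and (19) give

$$Y_k\le O(1)+O(1)\sum_{i<k}\sqrt r\,\ell_i^{-3/2}\,Y_i.$$

The weights $\sqrt r\,\ell_i^{-3/2}$ sum to at most 2, so $Y_n=O(1)$ by the discrete Gronwall inequality. Condition 2 therefore fails at $\tau$ with probability $O(r^{-p/2})$. We also obtain

$$\|\delta\,1_{\{k<\tau\}}\|_p=O(\ell^{-\alpha}).\tag{20}$$

**Second step: the squared norms.** Apply Lemma 1 with $E=\bar H$ and $b=a$. For $N^Q$, take $a=LQ$ and $\gamma=0$. For $N^v$, take $a=\lambda^{-1}HZ_k^\top$ and $\gamma=1$. By (10) and (11), $\Phi$ is then the increment of $\|a\|_F^2$. By (14),

$$\mathbb E_k\Phi=(\|a\|_F^2+\gamma)\|\bar H\|_F^2(1+O(\delta))+O(\delta\|a\|_F^2/\ell),\qquad\|\Phi\|_{p|k}=O(\gamma h+\|a\|_F^2/\ell).\tag{21}$$

The leading term is exactly compensated by $G'/G=1+\|\bar H\|_F^2$. On $\{k<\tau\}$, each process $N$ thus satisfies $\mathbb E_k(N'-N)=O(\delta/\ell)$ and $\|N'-N\|_{p|k}=O(1/\ell)$. By (19) and (20),

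$$\Big\|\max_k|N_{k\wedge\tau}-1|\Big\|_p=O(r^{-1/2}),\qquad\mathbb EN_{k\wedge\tau}-1=O(r^{-\alpha}).\tag{22}$$

So condition 3 fails at $\tau$ with probability $O(r^{-p/2})$.

**Third step: the operator norm.** By (12), $\|H\|\le1/j$, so condition 4 can fail only when $j<J$.

Restrict all matrices to the range of $C$, and project the $z_i$ onto it, which preserves (A1) and (A2). Let $W_k=C^{-1}+\lambda^{-1}\sum_{i\le k}z_iz_i^\top$. Under condition 1, $H_k=(W_k+jI)^{-1}$.

Let $k_0=n-2J$ and $x_0=40J^2/r\le c_0^2J/48$. For $w\ge0$,

$$\frac1{w+x_0}-\frac1{w+2J}\le\frac{4J^2}{x_0(w+2J)^2}.$$

On $\{\tau>k_0\}$, the bound $h\le10/r$ therefore gives $\lambda+\operatorname{tr}[(W_{k_0}+x_0I)^{-1}]\le t_{k_0}+1\le3$.

We now lower $x$ from $x_0$, while maintaining $W_k+xI\succ0$ and $\lambda+\operatorname{tr}Q\le3$, where $Q=(W_k+xI)^{-1}$. The matrix $Q_1=(W_{k+1}+xI)^{-1}\preceq Q$ satisfies

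$$\operatorname{tr}Q_1=\operatorname{tr}Q-\frac{z^\top Q^2z}{\lambda+z^\top Qz}.$$

By Paley–Zygmund and (A2), the numerator is at least $\frac12\operatorname{tr}Q^2$ with conditional probability at least $2c_0$. By Markov's inequality, the denominator exceeds $3/c_0$ with conditional probability at most $c_0$. So, with conditional probability at least $c_0$, the trace drops by at least $\frac{c_0}6\operatorname{tr}Q^2$.

When this happens, we lower $x$ by $c_0/12$, and otherwise we keep $x$. Both properties are preserved, because $\frac{c_0}{12}\|Q_1\|\le\frac12$ and

$$\operatorname{tr}\big[Q_1(I-\tfrac{c_0}{12}Q_1)^{-1}\big]\le\operatorname{tr}Q_1+\tfrac{c_0}6\operatorname{tr}Q_1^2\le\operatorname{tr}Q.$$

By the Azuma–Hoeffding inequality, at least $c_0J/2$ of the next $J$ steps lower $x$, except with probability at most $e^{-c_0^2J/8}$. We then reach $x\le-c_0^2J/48$. Since $W_k$ is increasing, $W_k\succeq(c_0^2J/48)I$ for all $k\ge n-J$, and condition 4 holds wherever condition 1 does.

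This proves that $\{\tau\le n\}$ is $r$-negligible.

### A.4 Equivalents of spectral functions

**Proof of (a).** By (22), the bound $Y_n=O(1)$ and (R1), we have $N_k\approx_r1$ and $t_k\approx_r1$, uniformly in $k$. Then (13) and (R2) give $G_k\approx_r\Gamma_k$. Hence, for the matrices $Q$ listed in A.1,

$$\|L_kQ\|_F^2\approx_r\Gamma_k\|L_0Q\|_F^2,\qquad1+v_k\approx_r\Gamma_k.\tag{23}$$

The ratios in (23) are $O(1)$ on $\{k<\tau\}$. Since $Z_n=Z$ on $\{\tau>n\}$, taking $k=n$ and $Q=B$ proves (a).

**Proof of (e).** By (10), $\operatorname{tr}R-\operatorname{tr}R'=\Psi(\bar M\bar M^\top,0)$. Lemma 2 applies, by (14) and $\bar M\bar M^\top\preceq\bar H$. With (19) and $Y_n=O(1)$, it shows that $\zeta=\operatorname{tr}R_0-\operatorname{tr}R_{n\wedge\tau}$ has $L^p$ norm $O(1)$. On $\{\tau>n\}$, we have $\zeta=\operatorname{tr}\hat F-\operatorname{tr}F$.

The remaining parts share one argument.

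**Lemma 3.** *Let $1\le\nu\le r$, and let $U_k\ge0$ be adapted. Let $U_0$ and $\pi_k\ge0$ be deterministic, with $U_0+\sum_{k<n}\pi_k=1$. Suppose that, on $\{k<\tau,\ U_k\le2\}$,*

$$\mathbb E_k(U'-U)=\pi_k(1+\xi_k)+O\Big(\frac{\delta\sqrt{r/\nu}}\ell+\frac{r\nu^{-\alpha}}{\ell^2}\Big),\qquad\|U'-U\|_{p|k}=O\Big(\frac{\sqrt{r/\nu}}\ell\Big),$$

*where each $\xi_k$ is $r$-small and is $O(1)$ on $\{k<\tau\}$. Then $U_n\approx_\nu1$.*

**Proof.** Let $\tilde\tau$ be the minimum of $\tau$ and the first $k$ with $U_k>2$. Set

$$\tilde U_k=U_{k\wedge\tilde\tau}-U_0-\sum_{i<k\wedge\tilde\tau}\pi_i.$$

By (20) and $\alpha\ge1/2$, the $L^p$ norms of the drift remainders sum to $O(\sqrt{r/\nu}\,r^{-\alpha}+\nu^{-\alpha})=O(\nu^{-\alpha})$. By (R1), $\|\xi_k1_{\{k<\tau\}}\|_p=O(r^{-1/2})$. So (19) gives $\|\max_k|\tilde U_k|\|_p=O(\nu^{-1/2})$.

Stopping because $U_k>2$ forces $\tilde U_k>1$. Hence $\{\tilde\tau\le n\}$ is $\nu$-negligible. By (R1) again, $\mathbb E[\xi_k1_{\{k<\tilde\tau\}}]=O(\nu^{-\alpha})$, and so $\mathbb E\tilde U_n=O(\nu^{-\alpha})$. Finally, $\tilde U_n=U_n-1$ on $\{\tilde\tau>n\}$, and (R1) concludes. ∎

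**Proof of (b).** Let $U=v/(nh_0G)$. On $\{k<\tau,\ U\le2\}$, (21) and $1/n\le2/\ell$ give

$$\mathbb E_k(U'-U)=N^C/n+O(\delta/\ell),\qquad\|U'-U\|_{p|k}=O(1/\ell).$$

Lemma 3 applies with $\nu=r$ and $\pi_k=1/n$. Thus $v_n\approx_rnh_0\Gamma_n=(n-r)/r$. On $\{\tau>n\}$, we have $\lambda^{-1}H_nZ^\top=CZ^\top(ZCZ^\top+\lambda I)^{-1}$, which proves (b).

**Proof of (c) and (d).** If $w=0$ in (c), then $CB=0$ and the claim is an equality. Otherwise, we may assume $\nu\ge1$. Apply Lemma 1 with $E=\bar M^\top$ and the following choices.

- For (c): $a=-MB$, $b=A+(I-R)B$, $\gamma=0$, and $U=\|b\|_F^2/T$.
- For (d): $a=\lambda^{-1/2}HZ_k^\top$, $b=\lambda^{-1/2}M^\top Z_k^\top$, $\gamma=\lambda$, and $U=(c+\|b\|_F^2)/T$.

In both cases, $U'-U=\Phi/T$ by (10) and (11). On $\{\tau>n\}$, we have $I-R_n=\hat F$, so $TU_n$ is the quantity to be estimated. For (d), this uses $\|b_n\|_F^2=\operatorname{tr}(R_n-R_n^2)$.

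In both cases, (23) gives $\|a\|_F^2+\gamma\approx_r\Gamma_k\,rw/n$ and $g\approx_r\Gamma_kg_0$. Since $\Gamma_{k+1}/\Gamma_k=1+O(1/\ell)$, we get

$$\frac{s_1}T=\pi_k(1+\xi_k)(1+O(1/\ell)),\qquad\pi_k=\frac{rwg_0}{nT}\,\Gamma_k\Gamma_{k+1},$$

with $\xi_k$ as in Lemma 3. The identity $\Gamma_{k+1}-\Gamma_k=h_0\Gamma_k\Gamma_{k+1}$ gives $\sum_{k<n}\Gamma_k\Gamma_{k+1}=n^2/r$. Hence $\sum_k\pi_k=w\operatorname{tr}(D)/T=1-U_0$.

It remains to check the error terms. On $\{k<\tau,\ U\le2\}$, we have

$$\|a\|_F^2+\gamma=O(rw/\ell),\qquad\|b\|_F^2\le2T,\qquad\|E\|^2=O(1/\ell),\qquad\|E\|_F^2=O(\operatorname{tr}(D)/\ell).$$

Using $w\operatorname{tr}D\le T$ and $w/T\le1/\nu$, we obtain

$$\frac{s_1}T=O\Big(\frac r{\ell^2}\Big),\qquad\frac{s_2}T=O\Big(\frac{\sqrt{r/\nu}}\ell\Big),\qquad\frac{\|a\|_F^2\|E\|^{2\alpha}\|E\|_F^{2-2\alpha}}T=O\Big(\frac{r\nu^{-\alpha}}{\ell^2}\Big).$$

Since $r/\ell^2\le\sqrt{r/\nu}/\ell$, Lemma 1 provides the hypotheses of Lemma 3. This proves (c) and (d), and completes the proof of Proposition 1. ∎
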